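# Existence of scaling limits for nonlinear random fields with tame spectra

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the V/S test of Lavancier (2008, [14]), the long memory alternative is a limit theorem, which has so far been verified one model at a time. We treat a whole algebra of models. Its elements are the fields on $\mathbb Z^d$ obtained from an i.i.d. noise with finite moments of all orders by finitely many sums, products and filters. The transfer functions are built from real powers and logarithms of subanalytic functions. Every such field whose spectrum contains the origin has a non-zero self-similar limit, as a generalized random field, under isotropic and anisotropic scalings. The same holds for square integrable functions of Gaussian fields with spectral densities of this kind, provided the low frequencies of the resulting field are not negligible compared with white noise. For these models, when $d\le2$, the alternative of the V/S test holds exactly when the variance of the partial sums exceeds $n^{d+\delta}$ infinitely often for some $\delta>0$.

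## 1. Introduction

Let $X=(X_k)_{k\in\mathbb Z^d}$ be a stationary random field. For $t\in[0,1]^d$, put $A_n(t)=\mathbb Z^d\cap\prod_i[1,\lfloor(n-1)t_i\rfloor+1]$, and $A_n=A_n(1)$. The long memory hypothesis **H1** of [14] requires

$$\frac1{n^\gamma L(n)}\sum_{k\in A_n(t)}(X_k-EX_0)\xrightarrow{\mathcal D([0,1]^d)}Y(t),\qquad Var\Big(\sum_{k\in A_n}X_k\Big)=O(n^{2\gamma}L^2(n)),\tag{1.1}$$

with $\gamma>d/2$, $L$ slowly varying and $Y$ non-degenerate. As pointed out in [14], no generic model was available to cover the various geometries of long memory when $d>1$. We propose such a model and prove that its members have scaling limits.

Throughout, "subanalytic" means globally subanalytic. Subanalytic sets are generated, by Boolean operations, products and projections, from semialgebraic sets and from graphs of analytic functions restricted to compact cubes. A function is subanalytic when its graph is.

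**Definition 1.** A function is *tame* if it belongs to the complex algebra generated by the functions $g^\alpha$ and $\log g$, where $g>0$ is subanalytic and $\alpha\in\mathbb R$.

Let $(\varepsilon_k)_{k\in\mathbb Z^d}$ be i.i.d. random vectors with finite moments of all orders. We denote by $\mathcal A$ the smallest set of real fields which contains the constants and the coordinates of $\varepsilon$, and is stable under:

- linear combinations and pointwise products;
- filtering of a centered field by a tame transfer function which is square integrable for its spectral measure.

The isotropic, product and one-direction densities of [14], namely $|x|^{\alpha}$, $|x_1|^{\alpha_1}|x_2|^{\alpha_2}$ and $|x_1+kx_2|^\alpha$, are tame. So is every product of real powers of moduli of trigonometric polynomials. The singularities may therefore lie at non-zero frequencies, or along curves and surfaces with cusps and crossings. Products and filters may be nested to any finite depth.

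Our main result, Theorem 1, states that every field of $\mathcal A$ whose spectrum contains the origin has a non-zero scaling limit. There is no condition on the rank of the nonlinearity, and critical exponents are included.

Earlier limit theorems concern particular geometries. The classical central and non-central results are due to Breuer and Major (1983, [4]), Dobrushin and Major (1979, [7]), Taqqu (1979, [25]) and Surgailis (1982, [22]). For $d=1$, non-zero frequencies, filtered functionals and Volterra series are studied in [21], [17] and [2]. Anisotropic linear fields are treated in [13, 23, 24]. Closest to our setting, Pilipauskaitė and Surgailis (2017, [19]) obtain the anisotropic limits of Appell polynomials of planar linear fields with quasi-homogeneous coefficients, outside critical cases. For Gaussian fields, Maini and Nourdin (2024, [16]) handle isotropic oscillating covariances, and Leonenko et al. (2026, [15]) the Gneiting class. Gass (2025, [11]) notes that a unified treatment of the oscillating and non-oscillating regimes is missing.

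The usual proofs either rescale the kernels of a chaos expansion or establish asymptotic normality. In our generality the kernels need not converge, and the limit need not be normal. The method of moments does not apply directly either, since the cube of a Gaussian variable is not determined by its moments [3].

We proceed without guessing the limit. By an integration theorem of Cluckers, Comte, Rolin and Servi [6], each normalized Feynman diagram is an eventually monotone function of the scale. Being bounded, it converges. We then show that convergence of the individual diagrams forces convergence in law (Lemma 1). Tame geometry was applied to Feynman integrals in physics by Douglas, Grimm and Schlechter [8]. Weak limits of multiple integrals are described by Herry, Malicet and Poly [12] and by Assaad [1]. Lemma 1 belongs to that circle of ideas, and we prove it directly.

This is an existence theorem. Unlike the works on particular models, it gives no closed formula for the limit, and it does not allow arbitrary slowly varying factors in the spectrum.

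Section 2 states the hypotheses. Section 3 proves the existence of the limit. Section 4 returns to (1.1) and to the V/S test, and gives examples.

## 2. Model hypotheses

Let $\Pi=[-\pi,\pi)^d$, with addition modulo $2\pi$ and normalized Lebesgue measure. A function defined almost everywhere is called tame if it has a tame version. Real subanalytic functions are tame, and tameness is preserved by subanalytic changes of variables. We use three known facts.

**T1** ([6], Theorem 2.4, where tame functions are called power-constructible). If $h(u,x)$ is tame, there is a tame $H$ such that $H(u)=\int h(u,x)\,dx$ whenever $h(u,\cdot)$ is integrable.

**T2** ([10]; [6], Remark 2.3). Real tame functions are *definable* in the o-minimal structure $\mathbb R_{\rm an,exp}$. Definable functions are stable under algebraic operations, composition and differentiation. A definable function on a half-line is eventually $C^1$ and monotone.

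**T3.** A tame function on a half-line either vanishes eventually or is equivalent to $c\lambda^b(\log\lambda)^\kappa$, with $c\ne0$, $b\in\mathbb R$ and $\kappa$ a non-negative integer.

To see **T3**, recall that a positive subanalytic germ has the form $\lambda^ru(\lambda^{-1/N})$, with $u$ analytic and $u(0)>0$ [9]. A tame germ is thus a finite sum of terms $\lambda^b(\log\lambda)^\kappa u_{b,\kappa}(\lambda^{-1/N})$. Once exponents congruent modulo $1/N$ are grouped, the leading terms are distinct.

Let $e_0=1,e_1,e_2,\dots$ be obtained by orthonormalizing the polynomials in $\varepsilon_0$. For a finite set $\Lambda$ of positive labels, put $I=\mathbb Z^d\times\Lambda$. For a real array $c\in\ell^2(I^m)$, define

$$J_m(c)={\sum_{j,l}}'c(j,l)\prod_{r=1}^me_{l_r}(\varepsilon_{j_r}),\qquad \hat c(\xi,l)=\sum_jc(j,l)e^{i\sum_r\langle j_r,\xi_r\rangle},\quad\xi\in\Pi^m.$$

The prime restricts the sum to pairwise distinct sites $j_1,\dots,j_m$. The array is called tame if every $\hat c(\cdot,l)$ is tame. We consider two hypotheses.

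**M1: Tame Volterra field.** $X_0=c_0+\sum_{m=1}^KJ_m(c_m)$ with tame arrays $c_m$, and $X_k$ is obtained by replacing each $\varepsilon_j$ by $\varepsilon_{j+k}$.

**M2: Function of a tame Gaussian field.** $X_k=G(U_k)$, where $EG(U_0)^2<\infty$ and $U$ is a centered stationary Gaussian field with values in $\mathbb R^s$, whose spectral density matrix has tame entries.

We call $X$ *polynomial* if it satisfies **M1**, or **M2** with a polynomial $G$ of degree $K$.

*Remark* 1. Hypothesis **M2** includes functions of finitely many translates of a Gaussian field, since $e^{i\langle h,x\rangle}$ is tame on $\Pi$.

Under **M1**, the transform of $c\,1_{j_1=j_2}$ is $\int\hat c(\xi_1+z,\xi_2-z,\xi_3,\dots)\,dz$, which is tame by **T1**. We may thus assume that each $c_m$ is symmetric and vanishes when two sites coincide.

Let $\mu$ be the spectral measure of $X$. Let $g\mapsto X[g]$ be the isometry on $L^2(\mu)$ which sends $e^{i\langle k,x\rangle}$ to $X_k-EX_0$. The variable $X[g]$ is real when $g$ is Hermitian, that is $g(-x)=\overline{g(x)}$. For such $g$, define the array $T_m[g]$ by

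$$\widehat{T_m[g]}(\xi,l)=g(\xi_1+\dots+\xi_m)\,\hat c_m(\xi,l).\tag{2.1}$$

Then, under **M1**,

$$X[g]=\sum_{m=1}^KJ_m(T_m[g]),\qquad\int|g|^2d\mu=\sum_{m=1}^Km!\,\|T_m[g]\|^2.\tag{2.2}$$

Indeed, these identities are clear for trigonometric polynomials. They identify $\mu$ as the sum of the images of the measures $m!|\hat c_m(\xi,l)|^2d\xi$ under addition, and then extend by density. In particular $\mu$ is absolutely continuous.

**Proposition 1.** *Every field of $\mathcal A$ satisfies* **M1**.

*Proof.* The generators satisfy **M1**, and linear combinations preserve it. Filtering by $b$ replaces $c_m$ by $T_m[b]$, which is tame by (2.1) and square summable by (2.2).

Consider a product $J_m(c)J_{m'}(c')$, where $c$ and $c'$ vanish when two sites coincide. Suppose first that both arrays have finite support. Sort the terms according to the sites shared by the two factors. At each shared site, expand $e_le_{l'}$ as a finite combination of $e_0,e_1,\dots$

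The product becomes a finite linear combination of terms $J(c'')$, with coefficients independent of $c$ and $c'$. Labels being fixed,

$$c''(j,j',u)=\sum_wc(j,u,w)\,c'(j',u,w).$$

Here $w$ lists the shared sites at which $e_0$ was chosen, and $u$ the other shared sites. Since $\|c''\|\le\|c\|\|c'\|$, the formula extends to all square summable arrays. Finally,

$$\hat c''(\xi,\xi',\theta)=\iint\hat c(\xi,\theta',z)\,\hat c'(\xi',\theta-\theta',-z)\,d\theta'dz.$$

This integral converges absolutely almost everywhere, so $c''$ is tame by **T1**. $\square$

## 3. The scaling limit

### 3.1. Normalized sums

Let $D$ be a symmetric positive definite $d\times d$ matrix with trace $\tau$. Isotropic scaling corresponds to $D=\mathrm{Id}$. Put

$$v(\lambda)=\mu\{x\in\Pi:|\lambda^Dx|\le1\},\qquad a(\lambda)=\lambda^\tau v(\lambda)^{1/2}.$$

For a real Schwartz function $\varphi$, let

$$S_\lambda(\varphi)=\frac1{a(\lambda)}\sum_{k\in\mathbb Z^d}\varphi(\lambda^{-D}k)(X_k-EX_0).$$

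### 3.2. Existence of the limit

**Theorem 1.** *Assume either that $X$ is polynomial and $0$ belongs to the support of $\mu$, or that* **M2** *holds and $\limsup_{\lambda\to\infty}\lambda^\tau v(\lambda)>0$. Then,*

*(i) The function $a$ is regularly varying with an index $\gamma<\tau$. If $D=\mathrm{Id}$, then $a(\lambda)\sim c\lambda^\gamma(\log\lambda)^{\kappa/2}$ for some $c>0$ and some integer $\kappa\ge0$.*

*(ii) As $\lambda\to\infty$, the finite-dimensional distributions and the covariances of $S_\lambda$ converge to those of a non-zero stationary generalized random field $Y$. For all $u>0$, $Y(\varphi\circ u^{-D})$ has the law of $u^\gamma Y(\varphi)$.*

*(iii) If $X$ is polynomial, all moments converge, and each $Y(\varphi)$ either vanishes or has no atom.*

*Remark* 2. If $0$ is outside the support of $\mu$, the unnormalized sums are $O(\lambda^{-N})$ in $L^2$ for every $N$. In the polynomial case, this is the only situation left out. In particular, short memory and negative dependence are covered.

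*Proof.* In Steps 1 to 5, $X$ is polynomial.

We write $I_m(T)$ for the multiple Wiener–Itô integral of a symmetric $T\in\ell^2(I^m)$ with respect to i.i.d. standard Gaussian variables indexed by $I$. Its variance is $m!\|T\|^2$.

Under **M2**, let $f$ be the spectral density matrix of $U$. Realize $U$ as a moving average of such Gaussian variables, with $\Lambda=\{1,\dots,s\}$ and transfer matrix $b=f^{1/2}$. The Hermite expansion of $G$ gives (2.1) and (2.2), with $I_m$ in place of $J_m$. Each $\hat c_m(\xi,l)$ is a linear combination of products $\prod_rb_{p_rl_r}(\xi_r)$, with coefficients depending only on $p_1,\dots,p_m$.

*Step 1: Diagrams.* Let $T=(T^1,\dots,T^p)$ be a finite family of real square summable arrays on a countable set $I$. Arrays of order zero, that is scalars, are allowed.

A *diagram* $\Gamma$ has finitely many vertices, whose number we denote by $|\Gamma|$. Each vertex $w$ carries a member $T^w$ of the family, and has one numbered leg for each index of $T^w$. All legs are matched in pairs, called edges, and **no edge joins a vertex to itself**. The value $\Gamma(T)$ is obtained by giving each edge an index in $I$, multiplying the corresponding entries and summing over the indices.

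This sum converges absolutely, and

$$|\Gamma(T)|\le\prod_w\|T^w\|.\tag{3.1}$$

To see this, absorb the vertices one by one. At each stage, apply the Cauchy–Schwarz inequality to all the edges joining the new vertex to the previous ones. The same argument applies to integrals of $L^2$ kernels.

Call $\psi$ *elementary* if it is a Hermitian polynomial multiplied by the indicator of a ball centered at $0$. For such $\psi$ and a $d\times d$ matrix $A$, consider the family $(T_m[\psi(A\,\cdot)])_{m\le K}$. We claim that the value of every diagram is a tame function of $A$.

By Parseval's identity, the value is an integral over one frequency per edge, summed over the labels. The frequency enters the transforms at the two ends of the edge with opposite signs. This is clear for finitely supported arrays and follows in general from (3.1), which also gives absolute convergence.

Under **M1**, the integrand is tame in $A$ and the frequencies, by (2.1). Under **M2**, summing over the label of an edge produces $\sum_lb_{pl}(\xi)b_{p'l}(-\xi)=f_{pp'}(\xi)$, so the summed integrand is again tame. The claim follows from **T1**.

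*Step 2: The normalization.* A squared norm is a diagram. By (2.2), $\mu\{|Ax|\le1\}$ is therefore tame in $A$. The entries of $\lambda^D$ are linear combinations of real powers of $\lambda$, so $v$ is definable. It is also positive and non-increasing.

Write $v_{\rm Id}$ for the function $v$ when $D=\mathrm{Id}$. It is tame and tends to zero. By **T3**, $v_{\rm Id}(\lambda)\sim c\lambda^{-\beta_0}(\log\lambda)^\kappa$ with $\beta_0>0$. If $\sigma$ and $\sigma'$ are the smallest and largest eigenvalues of $D$, then

$$v_{\rm Id}(\lambda^{\sigma'})\le v(\lambda)\le v_{\rm Id}(\lambda^\sigma),\qquad\lambda\ge1.$$

By **T2**, $-\lambda v'(\lambda)/v(\lambda)$ has a limit $\beta\in[0,\infty]$, and the last display forces $0<\beta<\infty$. This proves (i), with $\gamma=\tau-\beta/2$.

Let $\beta'>\beta$. Since $\lambda^{\beta'}v(\lambda)$ is eventually increasing, $v(\lambda/u)\le Cu^{\beta'}v(\lambda)$ for all $\lambda,u\ge1$. Let $\nu_\lambda$ be the image of $\mu/v(\lambda)$ under $x\mapsto\lambda^Dx$. Taking $u=R^{1/\sigma}$ gives

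$$\nu_\lambda\{|y|\le1\}=1,\qquad\nu_\lambda\{|y|\le R\}\le CR^{\beta'/\sigma},\qquad\lambda,R\ge1.\tag{3.2}$$

*Step 3: Elementary multipliers.* For a bounded Hermitian $\psi$, set

$$T_{m,\lambda}=\frac{T_m[\psi(\lambda^D\cdot)]}{v(\lambda)^{1/2}},\qquad Z_\lambda(\psi)=\frac{X[\psi(\lambda^D\cdot)]}{v(\lambda)^{1/2}},\qquad Z'_\lambda(\psi)=\sum_{m=1}^KI_m(T_{m,\lambda}).$$

Both $Z_\lambda(\psi)$ and $Z'_\lambda(\psi)$ have variance $\int|\psi|^2d\nu_\lambda$.

Suppose that $\psi$ is elementary. By Step 1, the value of a diagram $\Gamma$ at $(T_{m,\lambda})_m$ has the form $H(\lambda^D)v(\lambda)^{-|\Gamma|/2}$ with $H$ tame. It is therefore eventually monotone. It is bounded by (2.2), (3.1) and (3.2), hence it converges. The following lemma, proved below, shows that $Z'_\lambda(\psi)$ converges in law.

**Lemma 1.** *Let $T_n=(T_{1,n},\dots,T_{K,n})$, where $T_{m,n}\in\ell^2(I^m)$ is real and symmetric. If $\Gamma(T_n)$ converges for every diagram $\Gamma$, then $\sum_mI_m(T_{m,n})$ converges in law.*

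Under **M2**, $Z_\lambda=Z'_\lambda$. Under **M1**, we use the results of Mossel, O'Donnell and Oleszkiewicz ([18], Section 3.2 and Theorem 3.18), which extend to infinite sums by approximation in $L^2$.

Let $F=\sum_{m=1}^KJ_m(T_m)$, and let $F'$ be the same expression in independent standard Gaussian variables. Put $\mathrm{Inf}_j(F)=\|F-E(F\mid\varepsilon_i,i\ne j)\|_2^2$. Then

$$\|F\|_p\le C_p\|F\|_2\quad(p<\infty),\qquad\sum_j\mathrm{Inf}_j(F)\le K\|F\|_2^2.\tag{3.3}$$

If moreover $\|F\|_2\le1$, then for every $C^3$ function $\Phi$,

$$|E\Phi(F)-E\Phi(F')|\le C\|\Phi'''\|_\infty\sup_j\mathrm{Inf}_j(F)^{1/2}.\tag{3.4}$$

The constants depend only on $K$, $\Lambda$ and the law of $\varepsilon_0$. The first inequality in (3.3) also holds in Wiener chaos.

Take $F_\lambda=Z_\lambda(\psi)$, and let $F^h_\lambda$ be its translate by $h\in\mathbb Z^d$. Translation multiplies $\psi(\lambda^Dx)$ by $e^{i\langle h,x\rangle}$, and the support of $\psi(\lambda^D\cdot)$ shrinks to the origin. Since $\mathrm{Inf}_{j+h}(F_\lambda^h)=\mathrm{Inf}_j(F_\lambda)$, we get

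$$\sup_j\big|\mathrm{Inf}_{j+h}(F_\lambda)^{1/2}-\mathrm{Inf}_j(F_\lambda)^{1/2}\big|\le\|F_\lambda^h-F_\lambda\|_2\longrightarrow0.$$

Use this for $N$ distinct values of $h$. By (3.3), $\limsup_\lambda\sup_j\mathrm{Inf}_j(F_\lambda)\le C/N$. As $N$ is arbitrary, (3.4) shows that $Z_\lambda(\psi)$ and $Z'_\lambda(\psi)$ have the same limit law.

*Step 4: General multipliers.* Call a family $(\psi_\lambda)$ of bounded Hermitian functions *admissible* if it converges locally uniformly to a continuous function $\psi$, and

$$\lim_{R\to\infty}\limsup_{\lambda\to\infty}\int_{|y|>R}|\psi_\lambda|^2d\nu_\lambda=0.$$

Let $\eta>0$. By (3.2) and the Weierstrass theorem, there is an elementary $\psi'$ such that $\limsup_\lambda\int|\psi_\lambda-\psi'|^2d\nu_\lambda\le\eta$. The Prokhorov metric being complete, $Z_\lambda(\psi_\lambda)$ and $Z'_\lambda(\psi_\lambda)$ converge to a common law, which depends only on $\psi$.

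Admissible families form a real vector space, so the convergence holds jointly for finitely many families. All moments converge by (3.3).

The inequality of Carbery and Wright [5] states that a non-zero polynomial $F'$ of degree at most $K$ in Gaussian variables satisfies $P(|F'|\le\eta\|F'\|_2)\le C_K\eta^{1/K}$. Apply it to $Z'_\lambda(\psi_\lambda)-c$, for $c\in\mathbb R$. It shows that the limit law has no atom when its variance is positive.

*Step 5: Test functions.* Let $\hat\varphi(y)=\int\varphi(t)e^{i\langle t,y\rangle}dt$. By the Poisson formula,

$$S_\lambda(\varphi)=Z_\lambda(\psi_\lambda),\qquad\psi_\lambda(y)=\sum_{l\in\mathbb Z^d}\hat\varphi(y+2\pi\lambda^Dl).$$

On $\lambda^D\Pi$, we have $\psi_\lambda-\hat\varphi=O(\lambda^{-N})$ uniformly, for every $N$. By (3.2), the family is admissible. This gives the convergence in (ii), as well as (iii).

Again by (3.2), $EY(\varphi)^2$ is bounded by the square of a Schwartz seminorm. So $Y$ is a generalized random field, by Minlos' theorem. It is non-zero, because $EY(\varphi)^2\ge1$ when $|\hat\varphi|\ge1$ on the unit ball.

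Given $t\in\mathbb R^d$, choose $t_\lambda\in\lambda^{-D}\mathbb Z^d$ tending to $t$. The family $e^{i\langle t_\lambda,y\rangle}\psi_\lambda(y)$ is admissible, and it yields variables with the same law as $S_\lambda(\varphi)$. Hence $Y$ is stationary. Self-similarity follows from

$$S_\lambda(\varphi\circ u^{-D})=\frac{a(\lambda u)}{a(\lambda)}S_{\lambda u}(\varphi).$$

*Step 6: Non-polynomial $G$.* After a linear change of variables, we may assume that $U_0$ is a standard Gaussian vector. Let $\rho(k)\le1$ be the operator norm of $E(U_kU_0^\top)$. We first show that $\rho\in\ell^p$ for some finite $p$.

The tame function $\mathrm{tr}f$ is bounded by a subanalytic function $h\ge1$, because $g^\alpha$ and $|\log g|$ are bounded by integer powers of $g+1/g$. The function $t\mapsto\int_{h>t}\mathrm{tr}f$ is tame and tends to zero. By **T3**, it is $O(t^{-\delta})$ for some $\delta\in(0,1)$. Therefore

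$$\int(\mathrm{tr}f)^{1+\delta/2}\le\int h^{\delta/2}\,\mathrm{tr}f<\infty,$$

and the Hausdorff–Young inequality gives $\rho\in\ell^p$.

Let $G_m$ be the Hermite component of $G$ of degree $m$. Its covariance at lag $k$ is given by the $m$-th tensor power of $E(U_kU_0^\top)$, so

$$|E\,G_m(U_0)G_m(U_k)|\le\rho(k)^m\,EG_m(U_0)^2.$$

For $K\ge p$, split $X=X^{\le K}+X^{>K}$ according to the degree. The two fields are uncorrelated. The first is polynomial. The second has a continuous spectral density, bounded by a number $\eta_K$ which tends to zero as $K\to\infty$.

Let $v_K$ be the function $v$ of $X^{\le K}$. It is definable, so $\lambda^\tau v_K(\lambda)$ has a limit $\ell_K\in[0,\infty]$. Moreover $\lambda^\tau(v-v_K)(\lambda)$ converges to a limit which is $O(\eta_K)$. Thus $\lambda^\tau v(\lambda)$ has a limit, which is positive by assumption. Consequently $\ell_K>0$ for large $K$, and $v_K/v$ converges to a number $\theta_K$, with $\theta_K\to1$.

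The polynomial case now applies to $X^{\le K}$, and (i) follows. The contribution of $X^{>K}$ to the variance of $S_\lambda(\varphi)$ is at most $C\eta_K\lambda^\tau/a(\lambda)^2\le C'\eta_K$. Letting $\lambda$ and then $K$ tend to infinity proves (ii).

It remains to prove the lemma.

*Proof of Lemma 1.*

Let $T$ be a finite family of arrays of given orders. Let $\Delta(T)\in\mathbb R^{\mathbb N}$ be the list of the values of all its diagrams. Let $\zeta=(\zeta_i)_{i\in I}$ be i.i.d. standard Gaussian variables. We form a larger family $T\langle\zeta\rangle$ by adding, for each member $R$ of positive order, the array

$$R\cdot\zeta=\sum_iR(\cdot,\dots,\cdot,i)\,\zeta_i.$$

We first show that, for deterministic families,

$$\Delta(T_n)\text{ converges}\quad\Longrightarrow\quad\Delta(T_n\langle\zeta\rangle)\text{ converges in law}.\tag{3.5}$$

Let $Q$ be the sum of the squared norms of the members of $T_n\langle\zeta\rangle$. It is a finite sum of coordinates of $\Delta(T_n\langle\zeta\rangle)$. The norms in $T_n$ are bounded, so $Q$ is a bounded constant plus the squared norm of a centered Gaussian vector, and $EQ$ is bounded. Hence, for some $\delta>0$ and all $n$,

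$$Ee^{\delta Q}\le C,\qquad|\Gamma(T_n\langle\zeta\rangle)|\le Q^{|\Gamma|/2}\quad\text{for all }\Gamma.\tag{3.6}$$

The laws of $\Delta(T_n\langle\zeta\rangle)$ are therefore tight, and polynomials in the coordinates are uniformly integrable.

A product of diagrams is a diagram. By Wick's formula, $E\Gamma(T_n\langle\zeta\rangle)$ is a sum over the pairings of the vertices which carry a factor $\zeta$. Each pairing restores the last legs of these vertices and joins them two by two. Since a vertex carries at most one factor $\zeta$, no vertex is joined to itself. Each term is thus the value of a diagram at $T_n$. It follows that all mixed moments of $\Delta(T_n\langle\zeta\rangle)$ converge.

Let $P$ and $P'$ be two subsequential limit laws. They have the same moments, and both satisfy (3.6). We condition on $Q$, in the spirit of the fibre criteria for the multivariate moment problem (see [20]).

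Let $W$ be a polynomial in the coordinates. The images of the signed measures $W\,dP$ and $W\,dP'$ under $Q$ have the same moments and have an exponential moment. They are therefore equal. In particular,

$$\int_{Q\le t}W\,dP=\int_{Q\le t}W\,dP'\qquad\text{for all }t.$$

By (3.6), the restrictions of $P$ and $P'$ to $\{Q\le t\}$ are carried by a compact subset of $\mathbb R^{\mathbb N}$. They coincide by the Stone–Weierstrass theorem. Letting $t\to\infty$ gives $P=P'$, which proves (3.5).

We now iterate. For $z$ in the closure of the range of $\Delta$, let $P_z$ be the limit law in (3.5) along a sequence with $\Delta(T_n)\to z$. Interlacing two sequences shows that $P_z$ is well defined. A diagonal argument shows that $z\mapsto P_z$ is weakly continuous. Constant sequences show that $P_{\Delta(T)}$ is the law of $\Delta(T\langle\zeta\rangle)$.

Consequently, (3.5) remains true for random families $T_n$, independent of $\zeta$, such that $\Delta(T_n)$ converges in law. Let $\zeta^1,\dots,\zeta^N$ be independent copies of $\zeta$. By induction,

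$$\Delta\big(T_n\langle\zeta^1\rangle\cdots\langle\zeta^N\rangle\big)\quad\text{converges in law.}\tag{3.7}$$

Finally, compute $I_m(T_{m,n})$ with respect to $N^{-1/2}(\zeta^1+\dots+\zeta^N)$. With respect to the variables $\zeta_i^b$, this is a multiple integral with kernel $N^{-m/2}T_{m,n}(i_1,\dots,i_m)$. Remove the entries in which two of $b_1,\dots,b_m$ coincide. The removed part has variance at most $m!\binom m2\|T_{m,n}\|^2/N$. What remains is

$$m!\,N^{-m/2}\sum_{b_1<\dots<b_m}T_{m,n}\cdot\zeta^{b_1}\cdots\zeta^{b_m}.$$

This is a linear combination of scalar members of the family in (3.7), and so is its sum over $m$. Hence $\sum_mI_m(T_{m,n})$ is within $CN^{-1/2}$ in $L^2$, uniformly in $n$, of a sequence which converges in law. Since $N$ is arbitrary, it converges in law. $\square$

*Remark* 3. By Theorem 3.1 of [12], laws of vectors of Gaussian polynomials of degree at most $K$, in countably many variables, form a weakly closed set. So, for polynomial $X$, the finite-dimensional laws of $Y$ are of this form, whatever the law of the noise.

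## 4. Consequences for the V/S test

In this section $D=\mathrm{Id}$.

### 4.1. The long memory hypothesis

For $j\in A_n$, let $S^*_{n,j}=\sum_{1\le k\le j}(X_k-\overline X_n)$, where $\overline X_n$ is the sample mean. The V/S statistic is

$$M_n=n^{-d}\,\frac{\widehat{Var}(S^*_{n,j},\,j\in A_n)}{\hat s_n^2},\qquad\hat s_n^2=\sum_j\prod_{i=1}^d\Big(1-\frac{|j_i|}q\Big)_+\hat r(j),$$

where $\widehat{Var}$ is the empirical variance and $q\ge1$ is an integer. We take

$$\hat r(j)=n^{-d}\sum_{k,\,k+j\in A_n}(X_k-\overline X_n)(X_{k+j}-\overline X_n).$$

The formula printed in [14] uses the lag $(|j_1|,\dots,|j_d|)$. We keep the signs, which ensures that $\hat s_n^2\ge0$.

Sums over boxes require a second order condition, which prevents the faces of the box from dominating.

**B.** For some $\delta\in(0,2)$, $\displaystyle\sup_{n\ge1}\int\prod_{i=1}^d(1+|y_i|)^{\delta-2}\,\nu_n(dy)<\infty$.

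**Theorem 2.** *Under the assumptions of Theorem 1, suppose that $\gamma>d/2$ and that* **B** *holds. Then,*

*(i)* **H1** *holds, with $L(n)=(\log n)^{\kappa/2}$ and a continuous limit.*

*(ii) If $q/n\to0$, then $M_n\to\infty$ in probability.*

*Condition* **B** *is automatic when $\gamma>d-1$.*

*Proof.* If $\gamma>d-1$, then $v$ is regularly varying with index $-\beta>-2$. By Potter's bounds, (3.2) holds with $\sigma=1$ and some $\beta'<2$. Since $\prod_i(1+|y_i|)\ge1+|y|$, condition **B** follows.

For a lattice box $W$ with sides $nu_i\le n$, and for $y\in n\Pi$,

$$\Big|n^{-d}\sum_{k\in W}e^{i\langle k,y\rangle/n}\Big|^2\le\prod_i\min\Big(u_i,\frac\pi{|y_i|}\Big)^2\le C\prod_iu_i^\delta(1+|y_i|)^{\delta-2}.\tag{4.1}$$

Therefore

$$Var\Big(\sum_{k\in W}X_k\Big)\le Ca(n)^2\prod_iu_i^\delta,\tag{4.2}$$

which gives the variance bound in (1.1).

Let $Y_n(t)=a(n)^{-1}\sum_{k\in A_n(t)}(X_k-EX_0)$, and suppose first that $X$ is polynomial. The multipliers associated with $Y_n(t)$ converge locally uniformly to $\prod_j(e^{it_jy_j}-1)/(iy_j)$. They are admissible, by **B** and the first inequality in (4.1). Step 4 gives the convergence of the finite-dimensional laws.

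By (4.2) and (3.3), $\|Y_n(t)-Y_n(s)\|_p\le C_p|t-s|^{\delta/2}$ for all $p$ and all points $s,t$ of the grid of mesh $1/(n-1)$. Kolmogorov's criterion shows that the multilinear interpolations of $Y_n$ are tight in $C([0,1]^d)$. They differ from $Y_n$ by at most their oscillation on a cell of the grid. Hence $Y_n$ converges in $\mathcal D([0,1]^d)$ to a continuous field $Y$.

For a general $G$, use the splitting of Step 6. Since $\gamma>d/2$, we have $v_K\sim v$, and $X^{\le K}$ satisfies **B**. The field $X^{>K}$ has a bounded spectral density. Each $A_n(t)$ is a disjoint union of $O(\log^dn)$ dyadic boxes, and there are $O(\log^dn)$ shapes of such boxes. By the Cauchy–Schwarz inequality,

$$E\sup_t\Big|\sum_{k\in A_n(t)}X_k^{>K}\Big|^2\le Cn^d\log^{2d}n=o(a(n)^2).$$

The limit is thus that of $X^{\le K}$.

The limiting multiplier of $Y(1)$ does not vanish on the unit ball, so $\|Y(1)\|_2>0$. This proves (i).

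For (ii), put $Y^*(t)=Y(t)-Y(1)\prod_it_i$. By (i),

$$a(n)^{-2}\,\widehat{Var}(S^*_{n,j},\,j\in A_n)\xrightarrow{\mathcal L}\int_{[0,1]^d}\Big(Y^*(t)-\int Y^*\Big)^2dt.$$

Since $Y^*$ is continuous and $Y^*(0)=0$, this limit vanishes only if $Y^*\equiv0$. Let $t_0=(1/2,\dots,1/2)$. Regular variation gives

$$\|Y(t_0)\|_2=2^{-\gamma}\|Y(1)\|_2>2^{-d}\|Y(1)\|_2.$$

So $Y^*(t_0)$ has positive variance, and it has no atom by Step 4. The limit above is therefore almost surely positive.

On the other hand,

$$\hat s_n^2=(nq)^{-d}\sum_{h\in\mathbb Z^d}\Big(\sum_{k\in(h+A_q)\cap A_n}(X_k-\overline X_n)\Big)^2,$$

with at most $(2n)^d$ non-zero terms. Applying (4.2) at the scales $q$ and $n$ gives

$$E\hat s_n^2\le Cq^{-d}a(q)^2+C(q/n)^dn^{-d}a(n)^2.$$

The right side is $o(n^{-d}a(n)^2)$, because $n^{-d}a(n)^2$ is regularly varying with a positive index. Hence $M_n\to\infty$ in probability. $\square$

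For sequences and images, the hypothesis **H1** reduces to a condition on the variance alone.

**Corollary 1.** *Let $d\le2$ and let $X$ satisfy* **M1** *or* **M2**. *Then* **H1** *holds if and only if, for some $\delta>0$,*

$$Var\Big(\sum_{k\in A_n}X_k\Big)\ge n^{d+\delta}\quad\text{for infinitely many }n.\tag{4.3}$$

*In that case $M_n\to\infty$ in probability whenever $q/n\to0$.*

*Proof.* Suppose that Theorem 1 applies and that $\gamma>d/2$. Then $\gamma>d-1$. Theorem 2 gives **H1** and the divergence of $M_n$, and (4.3) follows from $\|Y(1)\|_2>0$.

In every other case, $v(\lambda)\le C_\delta\lambda^{\delta-d}$ for all $\lambda>0$ and all $\delta\in(0,1)$. For a box $W\subset A_n$, we have $|\sum_{k\in W}e^{i\langle k,x\rangle}|\le Cn^d/(1+n|x|)$ on $\Pi$. Since $d\le2$,

$$Var\Big(\sum_{k\in W}X_k\Big)\le Cn^{2d}\sum_{j\ge0}4^{-j}v(2^{-j}n)\le C'_\delta\,n^{d+\delta}.$$

As $\delta$ is arbitrarily small, both **H1** and (4.3) fail. $\square$

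### 4.2. Examples

#### 4.2.1. A cubic field with a quadratic limit

Combining two of the geometries of [14] already changes the order of the limiting chaos. Let $d=2$. Let $U$ and $V$ be independent centered Gaussian fields with spectral densities $|x|^{\alpha-2}$ and $|x_1|^{\alpha'-1}$, where $\alpha,\alpha'>0$ and $\alpha+2\alpha'<1$. The field $X=U(V^2-EV_0^2)$ lies in the third Wiener chaos.

The field $V^2-EV_0^2$ has a spectral density equivalent to $c|x_1|^{2\alpha'-1}$ as $x_1\to0$. Its rows are independent, so its scaling limit is Gaussian by Lyapunov's theorem.

Now $X[g]$ is the integral of $g(x+x')$ against the product of the random spectral measures of the two independent factors. Frequencies of $U$ away from the origin contribute a bounded spectral density and are negligible. Since $\alpha+2\alpha'<1$, the function $\hat\varphi(y+y')$ is square integrable for $|y|^{\alpha-2}|y_1'|^{2\alpha'-1}dy\,dy'$. Approximating it by finite sums of tensor products gives

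$$Y(\varphi)=c\iint\hat\varphi(y+y')\,|y|^{\alpha/2-1}|y_1'|^{\alpha'-1/2}\,B(dy)B'(dy'),\qquad\gamma=\frac{3-\alpha-2\alpha'}2,$$

where $B$ and $B'$ are independent Hermitian Gaussian white noises. The limit lies in the second chaos.

#### 4.2.2. The dimension in Corollary 1

Let $d=3$ and $1/2<\alpha<1$. Let $X$ be Gaussian with the tame spectral density $|x_1x_2|^{-\alpha}|1-e^{ix_3}|^2$. It is the vertical increment of a field whose horizontal planes are independent. A sum over a box therefore telescopes to two faces.

The variance over $A_n$ is of order $n^{2+2\alpha}$, so (4.3) holds. However, distinct values of $t_3$ involve independent top faces, and the finite-dimensional limit has no version in $\mathcal D([0,1]^3)$. Corollary 1 thus fails for $d=3$, although Theorem 1 still applies.

#### 4.2.3. Complex exponents

Let $0<\alpha<d$, and let $X$ be Gaussian with spectral density $|x|^{-\alpha}(2+\cos\log|x|)$. The rescaled densities are proportional to $|y|^{-\alpha}(2+\cos(\log|y|-\log\lambda))$. Their shape is a non-constant periodic function of $\log\lambda$, so no normalization gives a non-zero limit. Theorem 1 would therefore be false if complex exponents were allowed in Definition 1.
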